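# The Least Pivoting and Randomness Needed for Computing Rank-Revealing Factorizations of Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-revealing factorizations are computed either with pivoting, which branches on the data, or with a random test matrix, as in the projection-based partial QLP (PbP-QLP) algorithm of Kaloorazi and Chen. We determine exactly how much of either is needed. Put $N=n(n-1)/2$. Among all algorithms that reveal every rank of an $n\times n$ real or complex matrix within a fixed factor, using $S$ random seeds and $B$ branches, the least worst-case failure probability is $\min\{1,\lfloor N/B\rfloor/S\}$. The lower bound is topological, and PbP-QLP with explicit test matrices attains it. We also construct a test matrix from $O(\log n)$ random bits, the optimal order, with which PbP-QLP needs only polylogarithmically many passes. Finally, we show that the unpivoted QLP iteration is nearly diagonal outside $N$ time intervals whose length does not depend on the entries of the matrix, and that this count is sharp.

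## I. Introduction

Low-rank approximation, subspace estimation and regularized least squares all call for a basis of the dominant singular subspace of a matrix. A rank-revealing factorization supplies such a basis without computing the singular value decomposition (SVD).

The classical factorizations, such as column-pivoted QR and Stewart's pivoted QLP [2], inspect the data and decide how to permute it. These decisions cause communication, and they make the factors discontinuous functions of the input.

Randomized factorizations avoid such decisions. The PbP-QLP algorithm of Kaloorazi and Chen [1] consists of matrix products and unpivoted QR factorizations alone. In exchange, it draws an entire Gaussian matrix.

This leaves a basic question. Can a factorization dispense with both pivoting and randomization, and if not, how much of them does it need? This paper gives the exact answer.

### A. Our Contributions

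Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, let $n\ge2$, and let $A\in\mathbb F^{n\times n}$ be nonsingular, with singular values $\sigma_1\ge\dots\ge\sigma_n$. One unpivoted QR factorization reduces a tall matrix of full rank to this case.

Fix a factor $\theta>1$, a set of ranks $\mathcal K=\{k_1<\dots<k_p\}\subseteq\{1,\dots,n-1\}$, and an integer $d$ with $k_p\le d\le n$. A QLP factorization has the form
$$AP=QL,\tag{1}$$
where $P,Q\in\mathbb F^{n\times d}$ have orthonormal columns and $L$ is lower triangular. Write $Q_{[k]}$ for the first $k$ columns of $Q$, and $L_{11}$ for the leading $k\times k$ block of $L$. We call (1) *$\theta$-revealing* if, for every $k\in\mathcal K$,
$$\|(I-Q_{[k]}Q_{[k]}^*)A\|_2\le\theta\,\sigma_{k+1},\qquad \sigma_{\min}(L_{11})\ge\sigma_k/\theta.\tag{2}$$

An algorithm has *$B$ branches* if its inputs can be divided into $B$ sets, of any kind, such that on each set the output is continuous wherever it is defined. A program built from arithmetic, square roots and unpivoted QR factorizations that makes at most $b$ comparisons has at most $2^b$ branches.

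An *$(S,B)$-algorithm* draws one of $S$ equally likely seeds and then runs an algorithm with $B$ branches. It *fails* if it breaks down or violates (2). Let $\delta(S,B)$ be the least worst-case failure probability of such algorithms. With $k_0=0$, put
$$N=\sum_{l=1}^p(k_l-k_{l-1})(n-k_l).\tag{3}$$
Thus $N=k(n-k)$ for a single rank $k$, and $N=n(n-1)/2$ for all ranks. We prove three results.

1. **The exact trade-off.** If $\mathcal K=\{1,\dots,p\}$, or if $\mathbb F=\mathbb C$, then for every $\theta>1$,
$$\delta(S,B)=\min\Big\{1,\ \frac{\lfloor N/B\rfloor}{S}\Big\}.\tag{4}$$
2. **Optimal randomness with few passes.** An explicit test matrix drawn from $O(\log(n/\delta))$ bits makes PbP-QLP $\theta$-revealing with probability $1-\delta$. It needs polylogarithmically many passes, no oversampling and no spectral gap.
3. **The unpivoted iteration.** For every $A$, the unpivoted QLP iteration displays all singular values to relative accuracy $\varepsilon$ at all steps outside $n(n-1)/2$ intervals of length $O(n^5/\varepsilon)$. The number of intervals cannot be reduced.

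All results assume exact arithmetic.

### B. Notation

For a matrix $M$, we write $M_{[k]}$ for its first $k$ columns, $\mathcal R(M)$ for its range, and $\operatorname{vol}(M)=\det(M^*M)^{1/2}$. The SVD of the input is $A=U\Sigma V^*$. Triangular factors in QR factorizations have positive diagonals, so both factors depend continuously on a matrix of full column rank. For a test matrix $\Phi$, the number $c_k$ is the cosine of the largest canonical angle between $\mathcal R(U_{[k]})$ and $\mathcal R(\Phi_{[k]})$. It satisfies
$$c_k\ge\sigma_{\min}(U_{[k]}^*\Phi_{[k]})/\|\Phi_{[k]}\|_2.\tag{5}$$

Section II reviews earlier work, Section III constructs the test matrices, and Section IV states the theorems. Section V evaluates the bounds in an example, and Section VI concludes. The proofs are in the appendices.

## II. Related Works

### A. Deterministic Methods

- *Pivoted factorizations.* Gu and Eisenstat [3] obtain rank-revealing guarantees by column exchanges. Damle, Glas, Townsend and Yu [4] characterize the pivots that give such guarantees. Our lower bound is not confined to permutations.
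- *The unpivoted iteration.* Huckaby and Chan [5] analyze repeated QLP steps in terms of ratios of singular values. Shub and Vasquez [6] treat the QR algorithm as a dynamical system, and Chernyakov, Sharygin and Sorin [7] relate the Toda flow to the Bruhat order. Theorem 5 is a finite-time statement that is uniform over all spectra. Its count resembles the count of crossover events in the interior-point method of Vavasis and Ye [8].
- *Lower bounds on branching.* Smale [9] introduced the branch count, and bounded it for polynomial root finding by using the genus of Schwarz [10]. Vassiliev [11] sharpened his bound. Appendix A follows their method with classical cohomology computations, the real one being closely related to [12]. Topological obstructions to continuous diagonalization are also classical [13].

We know of no earlier determination of the branch count for rank-revealing factorizations.

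### B. Randomized Methods

Gaussian and Haar test matrices give rank-revealing factorizations without pivoting [14]–[17]. The passage from angles to (2), in Lemma 3 below, is the standard power argument of [14]. Becker, Folberth and Grigori [18] experiment with faster random transforms. Subspace embeddings need only limited independence [19], but they oversample. Condition (2) concerns exactly $k$ columns, so it calls for control of square compressions.

If only nonsingularity is required, such test matrices are known as rank extractors [20]. For a single $k$, explicit Vandermonde families of size $k(n-k)+1$ are known [21], [22]. Combining them over all ranks gives about $n^3/6$ matrices. Theorem 2 reaches the optimum $n(n-1)/2+1$. These algebraic families, ours included, are exponentially ill conditioned, which is the reason for Theorem 4.

The construction behind Theorem 4 uses Kassabov's expanding generators [23], turned into matrices as in Harrow [24]. It also borrows gradual dimension reduction from [25] and repeated extraction from what remains from [26]. The additional idea is that the remaining subspaces are nested, which allows old random bits to be used again.

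## III. PbP-QLP with Explicit Test Matrices

Given a test matrix $\Phi\in\mathbb F^{n\times d}$ and a power $q$, PbP-QLP [1] computes three unpivoted QR factorizations:
$$A^*(AA^*)^q\Phi=\bar P\bar R,\qquad A\bar P=QR,\qquad R^*=\widetilde PL^*.\tag{6}$$
It returns $Q$, $L$ and $P=\bar P\widetilde P$. We keep (6) and change only the choice of $\Phi$.

### A. Computation with Graded Test Matrices

Let $\Omega$ be the $n\times d$ Vandermonde matrix with entries $\Omega_{il}=i^{l-1}$. Put
$$\gamma=(2n)^{-2n},\qquad \Gamma=\operatorname{diag}(\gamma,\gamma^2,\dots,\gamma^n),\qquad \Phi^{(j)}=\Gamma^{2j}\Omega\quad(j\ge1).\tag{7}$$

**Algorithm 1: PbP-QLP with $S$ seeds and $B$ branches**

*Input:* $A$, $\mathcal K$, and integers $d,q,S,B$. *Output:* $Q,L,P$.

1. Draw $s$ uniformly from $\{1,\dots,S\}$. The candidates are $j=(s-1)B+1,\dots,sB$.
2. Give each candidate the score
$$\prod_{k\in\mathcal K}\operatorname{vol}\big((AA^*)^{q+1}\Phi^{(j)}_{[k]}\big)\big/\operatorname{vol}\big(\Phi^{(j)}_{[k]}\big).$$
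3. Split the candidates by index into two nearly equal halves, and keep the half with the larger mean score. Repeat until one candidate $j$ remains.
4. Run (6) with $\Phi=\Phi^{(j)}$.

Step 3 has $B$ outcomes and makes at most $\lceil\log_2B\rceil$ comparisons. No other step branches.

**Justification and relation to pivoting.** Imagine Gaussian elimination with partial pivoting applied to $\Gamma^{2j+1}U$ for increasing $j$. Each change of its pivot sets removes at least one inversion, so there are at most $N$ changes. A test matrix can fail only where a change occurs. This elimination appears in the proof alone.

### B. A Test Matrix for Few Passes

An *$(m,j)$-mixer* is a random real orthogonal matrix $G$ of order $m$, distributed like $-G$, such that
$$\Big\|\mathbb E\,GMG^T-\frac{\operatorname{tr}M}{m}I\Big\|_F\le2^{-j}\|M\|_F\quad\text{for all }M.\tag{8}$$

There is an absolute integer $b_0$ such that $b_0j$ fair bits suffice to draw one. Indeed, Kassabov [23] gives explicit generating sets of bounded size for all symmetric groups, whose Cayley graphs have a uniform spectral gap. Take $O(j)$ steps of a lazy symmetric walk in the symmetric group on $m+1$ letters, represent the result on the vectors with zero sum, and attach a random sign. This representation is absolutely irreducible. Conjugation therefore fixes only scalar matrices, and the spectral gap gives (8).

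Assume $n=2^\ell$. For other $n$, use the next power of two and keep the leading block. Let $J$ be the least power of two with $J\ge\ell$, and put
$$\alpha=2^{-37},\qquad \xi=\frac{\alpha}{64n^3},\qquad \eta=\xi^{\ell+3},\qquad \zeta=\eta^3.$$
The seed consists of independent words $y_1,\dots,y_T$ of $256b_0$ bits each. For every time $2J\le t\le T$ and every level $a\in\{0,\dots,\ell\}$, make the following definitions.

1. Put $m_j=\min\{n,2^{a+32j}\}$.
2. For $j=1,2,4,\dots,J$, let $h=m_{2j}/m_j$ and $F_j=[G_1\ \cdots\ G_h]$, where the $G_i$ are four-wise independent $(m_j,64j)$-mixers. Their bits are the values of a random cubic polynomial over the field with $2^{64b_0j}$ elements. Its coefficients are read from the $j$ words $y_{t-2j+1},\dots,y_{t-j}$.
3. Put $X_{t,a}=F_1F_2F_4\cdots F_J$.

From separate bits of $y_t$, read a sign, a residue $a_0$ modulo $128$, and one string that determines an $(m_1,64)$-mixer $G_{t,a}$ for every $a$. Define
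$$E_t=\pm\sum_{a\equiv a_0}\xi^{a+1}X_{t,a}^TG_{t,a}X_{t,a},\qquad \Psi=\sum_{t=2J}^T\zeta^tE_t.\tag{9}$$
Since $\|F_j\|_2=\sqrt h$, every product $F_j\cdots F_J$ has norm at most $\sqrt n$. Hence $\|E_t\|_2\le1$ and $\|\Psi\|_2\le1$.

Each term of $\Psi$ is designed to remove a fixed fraction of the numerical null space left by the earlier terms. An independent term would need up to order $\log n$ new bits. Here it needs one new word.

## IV. Theoretical Analysis

### A. Pivoting or Randomization Is Necessary

Put $N'=N$ if $\mathbb F=\mathbb C$ or $\mathcal K=\{1,\dots,p\}$. Put $N'=\lceil n/2\rceil$ otherwise.

**Theorem 1.** *For every $(S,B)$-algorithm there is a positive definite input on which it fails with probability at least $\min\{1,\lfloor N'/B\rfloor/S\}$.*

*Proof.* See Appendix A.

*Remark 1.* The theorem places no limit on running time or on $\theta$, and it uses only the first inequality in (2). The hard inputs have a gap at every rank in $\mathcal K$. In particular, no fixed sequence of matrix products and unpivoted QR factorizations reveals the rank of every matrix.

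### B. The Lower Bound Is Attained

**Theorem 2.** *For every unitary $U$, all but at most $N$ of the matrices $\Phi^{(j)}$ in (7) satisfy $c_k\ge\gamma^{3jn}$ for every $k\in\mathcal K$.*

*Proof.* See Appendix B.

**Theorem 3.** *With a suitable $q=O(1+SBn^4\log n/\log\theta)$, Algorithm 1 fails on each input for at most $\lfloor N/B\rfloor$ seeds. Hence (4) holds whenever $\mathbb F=\mathbb C$ or $\mathcal K=\{1,\dots,p\}$.*

*Proof.* See Appendix C.

*Remark 2.* In these cases a deterministic algorithm needs exactly $N+1$ branches, and $\lceil\log_2(N+1)\rceil$ comparisons are necessary and sufficient. In Smale's terminology, the topological complexity of the problem is $N$. An algorithm that never branches needs exactly $\lceil\log_2(N/\delta)\rceil$ random bits to fail with probability at most $\delta<1$.

### C. High-Probability Bounds with Few Passes

**Theorem 4.** *There are absolute constants $C,C'$ with the following property. Let $0<\delta\le1/2$ and $T=\lceil C\log(n/\delta)\rceil$. For every $k$ and all $Y,Z\in\mathbb F^{n\times k}$ with orthonormal columns, the matrix $\Psi$ in (9) satisfies, with probability at least $1-\delta$,*
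$$\sigma_{\min}(Y^*\Psi Z)\ge\exp\big(-C'\log^2n\,\log(n/\delta)\big).\tag{10}$$
*Consequently, PbP-QLP can be made $\theta$-revealing with probability at least $1-\delta$, using no branching, $O(\log(n/\delta))$ random bits, and*
$$q=O\big(1+\log^2n\,\log(n/\delta)/\log\theta\big).$$

*Proof.* See Appendix D.

*Remark 3.* By Theorem 1, an algorithm without branching needs at least $\log_2(n/(2\delta))$ bits for every $\mathcal K$. The seed length is therefore optimal up to a constant factor, in both $n$ and $\delta$.

### D. Rank-Revealing Behavior of the Unpivoted Iteration

Let $R_0$ be the triangular factor of $A$, and let $R_{t+1}$ be the triangular factor of $R_t^*$. This is the QLP iteration with no pivoting and no test matrix. For a permutation $\pi$, put $\Sigma_\pi=\operatorname{diag}(\sigma_{\pi(1)},\dots,\sigma_{\pi(n)})$. Call step $t$ *$\varepsilon$-settled* if, for some $\pi$,
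$$e^{-\varepsilon}\|\Sigma_\pi x\|_2\le\|R_tx\|_2\le e^{\varepsilon}\|\Sigma_\pi x\|_2\quad\text{for all }x.\tag{11}$$

**Theorem 5.** *For every $A$ and every $\varepsilon>0$, the steps that are not $\varepsilon$-settled can be covered by $n(n-1)/2$ intervals of $2\lceil n^5/\varepsilon\rceil$ steps. Conversely, for any $n(n-1)/2$ prescribed steps there is a positive definite matrix for which none of them is $\varepsilon$-settled.*

*Proof.* See Appendix E.

*Remark 4.* At a settled step, the triangular matrix $R_t\Sigma_\pi^{-1}$ has its singular values, and hence its diagonal entries, in $[e^{-\varepsilon},e^\varepsilon]$. The diagonal of $R_t$ then carries all singular values of $A$ to that relative accuracy, possibly out of order. The bound involves neither gaps nor the condition number. By the converse, the last unsettled step can come arbitrarily late.

### E. Computational Cost

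- Algorithm 1 takes $O(n^3\log q+Bn^2d)$ operations if the power is formed by repeated squaring. Its test matrices have polynomially many digits, so it is not intended for floating-point use.
- A mixer is a signed product of permutations, conjugated by a reflector. Once the generators are tabulated, forming $\Psi_{[d]}$ takes $nd\operatorname{polylog}(n/\delta)$ operations. The method of Theorem 4 then makes $2q+2$ passes over $A$, at $O(n^2d)$ operations each. The constants in its proof are very large and have not been optimized.

## V. Numerical Illustration

We report no experiments. Table I evaluates (4) at $n=1000$, the order used for the accuracy tests on synthetic matrices in [1]. The last column is a lower bound for column-pivoted QR, which must be able to produce every ordered choice of $p$ columns, as diagonal inputs show.

**Table I. Decisions needed to reveal the ranks $1,\dots,p$**

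| $p$ | $N$ | Least comparisons, no randomness | Least random bits, no branching, $\delta=0.01$ | Comparisons in column pivoting |
|---|---|---|---|---|
| 20 | 19,790 | 15 | 21 | at least 200 |
| 999 | 499,500 | 19 | 26 | at least 8,530 |

## VI. Conclusion

Pivoting and randomization overcome the same topological obstruction, and (4) gives the exact rate at which one replaces the other. PbP-QLP attains this bound with explicit test matrices. It attains the optimal order of randomness with polylogarithmically many passes. The same count governs the unpivoted QLP iteration.

Three questions remain open here: the exact count for a single rank over $\mathbb R$, an inverse polynomial bound in place of (10), and the effect of rounding errors.

## Appendix A: Proof of Theorem 1

If $\mathbb F=\mathbb R$ and $\mathcal K\ne\{1,\dots,p\}$, first discard all but one rank from $\mathcal K$.

Fix a positive diagonal $\Sigma$ whose entries are constant except for a drop by a factor greater than $\theta$ after each index in $\mathcal K$. The set $\mathcal F$ of all matrices $U\Sigma U^*$ is the manifold of flags $(\mathcal R(U_{[k]}))_{k\in\mathcal K}$. Let $\mathcal L_k$ be the line bundle on $\mathcal F$ with fibre $\bigwedge^k\mathcal R(U_{[k]})$. Call a subset of $\mathcal F$ *trivializing* if every $\mathcal L_k$, $k\in\mathcal K$, has a continuous nowhere-zero section over it.

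**Lemma 1.** *$N'$ trivializing sets cannot cover $\mathcal F$.*

*Proof.* We first enlarge each trivializing set $\mathcal X$ to an open one. Let $f$ be a unit section of $\mathcal L_k$ over $\mathcal X$, and let $\Pi(y)$ be the orthogonal projector onto the fibre at $y$. For $x\in\mathcal X$, choose a radius $\rho_x$ so that $f$ and $\Pi$ differ from their values at $x$ by less than $1/3$ within distance $2\rho_x$.

On the union of the open balls with centres $x$ and radii $\rho_x$, take a subordinate partition of unity $\psi_x$ and put
$$\tilde f(y)=\Pi(y)\sum_x\psi_x(y)f(x).$$
Among the centres with $\psi_x(y)>0$, let $x_0$ have the largest radius. All these centres lie within $2\rho_{x_0}$ of $x_0$. So $\|\tilde f(y)-f(x_0)\|<2/3$, and $\tilde f$ never vanishes. Intersecting over $k$ gives an open trivializing set containing $\mathcal X$.

If open sets $\mathcal X_1,\dots,\mathcal X_{N'}$ cover a space and a cohomology class $z_i$ vanishes on $\mathcal X_i$, then $z_1\cdots z_{N'}=0$. This follows from the relative cup product [27, §3.2]. The Chern and Stiefel–Whitney classes of the $\mathcal L_k$ vanish on every trivializing set. It remains to find a nonzero product of $N'$ linear combinations of them.

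- If $\mathbb F=\mathbb C$, then $\mathcal F$ is a projective manifold of complex dimension $N$. The negative of the sum of the first Chern classes of the $\mathcal L_k$ is the hyperplane class of its Plücker embedding. The $N$th power of this class is nonzero.
- If $\mathbb F=\mathbb R$ and $\mathcal K=\{1,\dots,p\}$, then $\mathcal F$ is a tower of projective bundles with fibres $\mathbb{RP}^{n-k}$. Their tautological classes are $z_k=w_1(\mathcal L_k)+w_1(\mathcal L_{k-1})$, with $\mathcal L_0$ trivial. By the Leray–Hirsch theorem [27, §4.D], $\prod_kz_k^{\,n-k}\ne0$ modulo $2$.
- If $\mathbb F=\mathbb R$ and $\mathcal K=\{k\}$, then $\mathcal F$ contains copies of $\mathbb{RP}^{k}$ and $\mathbb{RP}^{n-k}$ on which $\mathcal L_k$ is the nontrivial line bundle. Hence $w_1(\mathcal L_k)^{\lceil n/2\rceil}\ne0$. ∎

Suppose (2) holds at $A\in\mathcal F$. Then $U_{[k]}^*Q_{[k]}$ is nonsingular. Otherwise some unit vector $x\in\mathcal R(U_{[k]})$ would be orthogonal to $Q_{[k]}$, and the residual in (2) would be at least $\|x^*A\|_2\ge\sigma_k>\theta\sigma_{k+1}$. The exterior product of the columns of $U_{[k]}U_{[k]}^*Q_{[k]}$ is thus a nonzero element of the fibre of $\mathcal L_k$.

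It follows that, for each seed and each branch, the successful inputs in $\mathcal F$ form a trivializing set. Take any $\min\{S,\lfloor N'/B\rfloor\}$ seeds. They give at most $N'$ such sets. By Lemma 1, some input fails for all these seeds. ∎

## Appendix B: Proof of Theorem 2

For a nonsingular $X$, let $I_k(X)$ be the set of the first $k$ pivot rows in Gaussian elimination with partial pivoting, with ties broken by index. We have $X_{[k]}=MK$, where $K$ is upper triangular and all entries of $M$ have modulus at most one. The pivot rows of $M$, in pivot order, form a unit lower triangular matrix.

Let $X_I$ consist of the pivot rows of $X_{[k]}$. By back substitution, the entries of a nonpivot row of $X_{[k]}X_I^{-1}$ are bounded by $2^{k-1},\dots,2,1$. The squared norm of this matrix is therefore at most $1+(n-k)(4^k-1)/3$. Together with Hadamard's inequality for $M$, this gives
$$\|X_{[k]}X_I^{-1}\|_2\le2^{n-1},\qquad \operatorname{vol}(X_{[k]})\le n^{k/2}|\det X_I|.\tag{12}$$

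**Lemma 2.** *Let $X^{(0)}$ be nonsingular and $X^{(j)}=D^{(j)}X^{(j-1)}$. Suppose each $D^{(j)}$ is positive diagonal, with every entry at most $4^{-n}$ times the preceding one. Then the tuple $(I_k(X^{(j)}))_{k\in\mathcal K}$ changes for at most $N$ values of $j$.*

*Proof.* Consider one step, with $D=\operatorname{diag}(d_i)$, $I=I_k(X)$ and $I'=I_k(DX)$. We claim that
$$|I'\cap\{1,\dots,i\}|\ge|I\cap\{1,\dots,i\}|\quad\text{for all }i.\tag{13}$$
If this fails at $i$, some nonzero $x\in\mathcal R(X_{[k]})$ vanishes at the indices of $I$ above $i$ and at the indices of $I'$ up to $i$, since these are fewer than $k$ conditions. Applying (12) to $DX$ and then to $X$ gives
$$d_i\|x_{\le i}\|_2\le\|Dx\|_2\le2^{n-1}d_{i+1}\|x\|_2\le4^{n-1}d_{i+1}\|x_{\le i}\|_2.$$
This contradicts $d_{i+1}\le4^{-n}d_i$.

Encode the pivot sets by a word $w$, where $w_i$ is the least $l$ with $i\in I_{k_l}$, and $k_{p+1}=n$. Let $g_w(i,l)$ count the positions up to $i$ whose letter is at most $l$. By (13), the next word $w'$ satisfies $g_{w'}\ge g_w$.

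Let $\beta(u,v)$ count the pairs $i<i'$ with $u_i>v_{i'}$. Counting in two ways,
$$\beta(u,v)=\sum_{i'}\big[i'-1-g_u(i'-1,v_{i'})\big]=\sum_i\big[k_{u_i-1}-g_v(i,u_i-1)\big].$$
Hence $\beta(w',w')\le\beta(w,w')\le\beta(w,w)$.

If $w'\ne w$, let $i$ be the first position where they differ. Then $w'_i<w_i$, so $g_{w'}(i,w_i-1)>g_w(i,w_i-1)$, and the second inequality is strict. The number of inversions $\beta(w,w)$ lies between $0$ and $N$, which proves the lemma. ∎

Apply Lemma 2 to $X^{(j)}=\Gamma^{2j+1}U$. For all but at most $N$ indices $j\ge1$, the matrices $X^{(j-1)}$ and $X^{(j)}$ have the same pivot sets. Fix such a $j$ and a rank $k\in\mathcal K$, with common pivot set $I$.

Put $Y=\Gamma^{2j}U_{[k]}$ and $Z=YY_I^{-1}$, and index the columns of $Z$ by $I$. The corresponding matrices for $X^{(j)}$ and $X^{(j-1)}$ have entries $\gamma^{\pm(i-i')}Z_{ii'}$. Both obey (12), so $|Z_{ii'}|\le2^{n-1}\gamma$ for $i\notin I$. Since $\|\Omega_{[k]}\|_2\le n^{n-1}$, we obtain
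$$\|Z\|_2\le2,\qquad \|Z^*\Omega_{[k]}-\Omega_I\|_2\le\tfrac12(2n)^{-n}.$$

The columns of $\Omega_I^{-1}$ hold the coefficients of Lagrange polynomials at distinct integers in $[1,n]$. Each has $\ell_1$ norm at most $(n+1)^{k-1}$, so $\sigma_{\min}(\Omega_I)\ge(2n)^{1-n}$. Also $\sigma_{\min}(Y_I)\ge\gamma^{2jn}/2$.

Finally, $U_{[k]}^*\Phi^{(j)}_{[k]}=Y_I^*Z^*\Omega_{[k]}$. By (5),
$$c_k\ge\tfrac14(2n)^{1-n}n^{1-n}\gamma^{2jn}\ge\gamma^{3jn}.\qquad∎$$

## Appendix C: Proof of Theorem 3

Let $\Phi$ have full column rank. Put $r=2q+2$, $H=U\Sigma^rU^*$, and
$$\rho_k=\frac{\operatorname{vol}(H\Phi_{[k]})}{\operatorname{vol}(\Phi_{[k]})\,(\sigma_1\cdots\sigma_k)^r}.$$

**Lemma 3.** *We have $c_k^k\le\rho_k\le1$. The output of (6) satisfies (2) at rank $k$ with $\theta=\mu^{-1/r}$, where $\mu=\max\{c_k,\rho_k\}$.*

*Proof.* Let $[O_1\ O_2]$ be unitary with $\mathcal R(O_1)=\mathcal R(\Phi_{[k]})$. For $i\le k$,
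$$c_k\sigma_i^r\le\sigma_i(HO_1)\le\sigma_i^r.$$
This gives the bounds on $\rho_k$, and also $\sigma_{\min}(HO_1)\ge\mu\sigma_k^r$.

Passing to orthogonal complements preserves the largest canonical angle. Jacobi's identity for complementary minors gives $\operatorname{vol}(H^{-1}O_2)=\operatorname{vol}(HO_1)/\det H$. The same reasoning therefore yields $\sigma_{\min}(H^{-1}O_2)\ge\mu\sigma_{k+1}^{-r}$.

The range of $Q_{[k]}$ is $\mathcal R(HO_1)$, and its complement is $\mathcal R(H^{-1}O_2)$. For unit vectors $x$ in the first space and $x'$ in the second, Jensen's inequality gives
$$\|A^{-1}x\|_2\le\|H^{-1}x\|_2^{1/r}\le\theta/\sigma_k,\qquad \|A^*x'\|_2\le\|Hx'\|_2^{1/r}\le\theta\sigma_{k+1}.$$
The second bound is the first part of (2). The other part follows from $A^{-1}Q_{[k]}=\bar P_{[k]}R_{11}^{-1}$ and $L_{11}L_{11}^*=R_{11}R_{11}^*+R_{12}R_{12}^*$. ∎

At most $\lfloor N/B\rfloor$ seeds have only candidates that are exceptional in Theorem 2. Take any other seed. The score is proportional to $\prod_k\rho_k$, and Step 3 selects a score at least as large as the mean. The selected matrix therefore satisfies
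$$\prod_{k\in\mathcal K}\rho_k\ge\gamma^{3SBn^3}/B.$$
Each $\rho_k$ obeys the same bound, because none exceeds one. Lemma 3 gives (2) for the stated $q$, and Theorem 1 then gives (4). ∎

## Appendix D: Proof of Theorem 4

Padding $Y$ and $Z$ with zero rows reduces the claim to $n=2^\ell$. For an $(m,j)$-mixer $G$ and fixed matrices $W,W'$ with $m$ rows, (8) implies
$$\Big|\mathbb E\|W^*GW'\|_F^2-\frac{\|W\|_F^2\|W'\|_F^2}{m}\Big|\le2^{-j}\|WW^*\|_F\|W'W'^*\|_F.\tag{14}$$

Put $\Psi_t=\sum_{s\le t}\zeta^sE_s$, with $E_s=0$ for $s<2J$. Let $\nu_t$ be the number of singular values of $Y^*\Psi_tZ$ below $\eta\zeta^t$. Let $\mathcal Y_t$ and $\mathcal Z_t$ be the images under $Y$ and $Z$ of the corresponding left and right singular subspaces. They depend only on $y_1,\dots,y_t$. Since $\log(1/\zeta)=O(\log^2n)$, it suffices to show that $\Pr\{\nu_T>0\}\le\delta$.

**Step 1: The subspaces are nearly nested.** Let $s<t$, and let $x\in\mathcal Z_t$ be a unit vector. Then
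$$\|Y^*\Psi_sx\|_2\le\eta\zeta^t+2\zeta^{s+1}\le3\zeta^{s+1}.$$
Consequently
$$\operatorname{dist}(x,\mathcal Z_s)\le3\zeta/\eta=3\eta^2.\tag{15}$$
The same holds for $\mathcal Y_t$. In particular, $\nu_t\le\nu_s$.

**Step 2: Each factor $F_j$ loses few directions.** Fix $t\ge2J$ and $j$, put $s=t-2j$, and condition on $y_1,\dots,y_s$. Consider a level $a$ with
$$2^{a-1}<\nu_s\le2^{a+2j}.\tag{16}$$
There are at most $2j+1$ such levels. The product $X'=F_{2j}\cdots F_J$, taken to be the identity if $j=J$, is now fixed. The factor $F_j$ is independent of the conditioning.

Let $W$ be an orthonormal basis of $X'\mathcal Z_s$, split into $h\le2^{32j}$ row blocks $W_i$. Then
$$\Delta:=W^*F_j^TF_jW-I=\sum_{i\ne i'}W_i^*G_i^TG_{i'}W_{i'}.$$
If $h=1$, then $\Delta=0$. Otherwise $m_j=2^{a+32j}$. By symmetry and four-wise independence, terms from different unordered pairs are uncorrelated. Using (14) and $\sum_i\|W_iW_i^*\|_F\le\sqrt{h\nu_s}$, we get
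$$\mathbb E\|\Delta\|_F^2\le2\big(\nu_s^2/m_j+2^{-64j}h\nu_s\big)\le2^{a+2-28j}.$$

At most $2\|\Delta\|_F^2$ singular values of $F_jW$ are below $1/2$. Call the pair $(t,j)$ *faulty* if their number exceeds $2^{a-j-3}$ for some level satisfying (16), either for $\mathcal Z_s$ or for $\mathcal Y_s$. Markov's inequality gives
$$\Pr\{(t,j)\text{ is faulty}\mid y_1,\dots,y_{t-2j}\}\le(4j+2)2^{6-27j}\le2^{-18j}.\tag{17}$$
This event is determined by $y_1,\dots,y_{t-j}$.

**Step 3: A useful step makes progress with constant probability.** Call $t$ *steady* if $\nu_s\le2^{t-1-s}\nu_{t-1}$ for all $s<t$. Call $t\ge2J$ *useful* if it is steady, $\nu_{t-1}\ge1$, and no pair $(t,j)$ is faulty. Usefulness does not depend on $y_t$ or later words.

Let $t$ be useful, and put $\nu=\nu_{t-1}$, $a=\lceil\log_2\nu\rceil$ and $X=X_{t,a}$. Then (16) holds for every $j$.

For a unit vector $x\in\mathcal Z_{t-1}$, let $x_j$ be its projection onto $\mathcal Z_{t-2j}$. At most $2^{a-j-3}$ linear conditions on $x$ ensure that $\|F_jX'x_j\|_2\ge\frac12\|X'x_j\|_2$. By (15), these conditions imply
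$$\|F_jX'x\|_2\ge\tfrac12\|X'x\|_2-5\sqrt n\,\eta^2.$$
Over all $j$ there are at most $\nu/4$ conditions. When all of them hold,
$$\|Xx\|_2\ge\frac1{2J}-10\sqrt n\,\eta^2\ge\frac1{4n}.$$
Thus $X$ is bounded below by $1/(4n)$ on subspaces of $\mathcal Y_{t-1}$ and $\mathcal Z_{t-1}$ of dimension at least $\nu/2$. Let $W,W'$ be orthonormal bases of their images under $X$.

Now draw $y_t$. Since $m_1<2^{33}\nu$, (14) gives
$$\mathbb E\|W^*G_{t,a}W'\|_F^2\ge(2^{-35}-2^{-64})\nu\ge3\alpha\nu.$$
This squared norm never exceeds $\nu$, so it is at least $2\alpha\nu$ with probability at least $\alpha$. In that case $W^*G_{t,a}W'$, whose norm is at most one, has at least $\alpha\nu$ singular values of size at least $\alpha$.

Suppose also that $a_0\equiv a$, an independent event of probability $1/128$. The lower levels in (9) have total rank at most $2^{a-95}\le\alpha\nu/2$. The higher levels have total norm at most $2n\xi^{a+2}$.

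Let $\hat E$ and $\hat\Psi$ be the $\nu\times\nu$ compressions of $E_t$ and $\Psi_{t-1}$ to $\mathcal Y_{t-1}\times\mathcal Z_{t-1}$, with the plus sign in $E_t$. By the preceding bounds, at least $\alpha\nu/2$ singular values of $\hat E$ are at least
$$\xi^{a+1}\Big(\frac{\alpha}{16n^2}-2n\xi\Big)\ge\xi^{\ell+2}>2\eta.\tag{18}$$

Let $\nu^\pm$ be the values of $\nu_t$ for the two choices of sign. For a unit vector $x\in\mathcal Z_t$, let $\bar x$ be its projection onto $\mathcal Z_{t-1}$. By the definition of the singular subspaces, $\Psi_{t-1}(x-\bar x)$ is orthogonal to $\mathcal Y_{t-1}$. So (15) gives
$$\|(\hat\Psi\pm\zeta^t\hat E)\bar x\|_2\le\zeta^t(\eta+3\eta^2)\le2\eta\zeta^t\|\bar x\|_2.$$

These two bounds hold on subspaces of $\mathcal Z_{t-1}$ of dimensions $\nu^+$ and $\nu^-$. On their intersection $\hat E$ has norm at most $2\eta$. By (18),
$$\nu^++\nu^--\nu\le\nu-\alpha\nu/2.$$
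At least one sign therefore gives $\nu_t\le(1-\alpha/4)\nu$. Call this a *success*. Given the past, a useful step is a success with probability at least $p_0=\alpha/256$.

**Step 4: There are many useful steps.** Associate with a faulty pair $(t,j)$ the interval of word indices $(t-2j,t-j]$. Select disjoint such intervals greedily, longest first. A selected interval of length $j$ accounts for at most $3j$ values of $t$.

If at least $T/2$ times have a faulty pair, the selected intervals have total length at least $T/6$. There are at most $3^T$ families of disjoint intervals. By (17) and successive conditioning, this event has probability at most
$$3^T2^{-18T/6}\le2^{-T}.$$

Suppose that $\nu_T\ge1$. A time $t$ is steady exactly when $f(s)=s+\log_2\nu_s$ attains its running maximum at $s=t-1$. The function $f$ increases by at most one per step, and $f(T-1)-f(0)\ge T-1-\ell$. Hence at most $\ell$ times are not steady.

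For $T\ge20\ell$, and outside the exceptional event above, there are thus at least $T/2-\ell-2J\ge T/4$ useful steps. On the other hand, $\nu_T\ge1$ allows at most $(4/\alpha)\ln n$ successes.

By Step 3, the process
$$2^{-\#\text{successes}}\,(1-p_0/2)^{-\#\text{useful steps}}$$
is a supermartingale. Markov's inequality now gives
$$\Pr\{\nu_T>0\}\le2^{-T}+n^{4/\alpha}(1-p_0/2)^{T/4}.$$
This is at most $\delta$ if $C$ is large enough, which proves (10).

For the last assertion, replace $\delta$ by $\delta/n$ and apply (10) with $Y=U_{[k]}$ and $Z=I_{[k]}$ for all $k\le d$. Then use (5) and Lemma 3 with $\Phi=\Psi_{[d]}$. ∎

## Appendix E: Proof of Theorem 5

Here $\mathcal K=\{1,\dots,n-1\}$, so $N=n(n-1)/2$. Put $\tau=\lceil n^5/\varepsilon\rceil$, and let $W_t$ be the unitary QR factor of $\Sigma^tV^*$. Induction gives $\Sigma W_t=W_{t+1}R_t$. In particular, $R_t^*R_t=W_t^*\Sigma^2W_t$.

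If the covering claim is false, there are unsettled steps $t_1<\dots<t_{N+1}$ at mutual distances at least $2\tau$. Put
$$s_0=t_1-\tau,\qquad s_j=t_j+\tau\ \ (j\ge1),\qquad D=\operatorname{diag}(4^{-ni})_{i=1}^n.$$
Lemma 2 applies to $X^{(j)}=D^j\Sigma^{s_j}V^*$. So for some $j$, the matrices $X^{(j-1)}$ and $X^{(j)}$ have the same pivot order $\pi$. We show that $t=t_j$ is settled, which is a contradiction.

Let $v_k(s)$ be the volume of $(\Sigma^sV^*)_{[k]}$, and let $u_k(s)$ be the modulus of its minor in rows $\pi(1),\dots,\pi(k)$. Removing a factor $D^{j-1}$ or $D^j$ changes a ratio of $k\times k$ minors by a factor at most $4^{njk(n-k)}\le2^{n^5/4}$. By (12) and the Cauchy–Binet formula,
$$u_k(s)\le v_k(s)\le\Lambda u_k(s),\qquad \Lambda=n^{n/2}2^{n^5/4},\tag{19}$$
at $s=s_{j-1}$ and $s=s_j$. The ratio $v_k^2/u_k^2$ is a sum of exponentials with nonnegative coefficients, so it is convex. Hence (19) holds on all of $[t-\tau,t+\tau]$.

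Put $M=W_t^*\Sigma^{2\tau}W_t$, and write $\det_k$ for a leading principal minor of order $k$. By (19),
$$\det\nolimits_kM^{\pm1}=\frac{v_k(t\pm\tau)^2}{v_k(t)^2}\le\Lambda^2\prod_{i\le k}\sigma_{\pi(i)}^{\pm2\tau}.$$
Apply Koteljanskii's inequality to the index sets $\{1,\dots,k\}$ and $\{k,\dots,n\}$, and then Jacobi's identity [28]. This gives
$$(M^{\pm1})_{kk}\le\det\nolimits_kM^{\pm1}\,\det\nolimits_{k-1}M^{\mp1}\le\Lambda^4\sigma_{\pi(k)}^{\pm2\tau}.$$
The norm of a positive definite matrix is at most its trace. Applying this after diagonal scaling yields
$$(n\Lambda^4)^{-1}\Sigma_\pi^{2\tau}\preceq M\preceq n\Lambda^4\,\Sigma_\pi^{2\tau}.$$
The power $1/\tau$ preserves this order, by the Löwner–Heinz inequality. Since $\ln(n\Lambda^4)\le n^5\le\varepsilon\tau$, we obtain (11).

For the converse, use the family $\mathcal F$ of Appendix A with $\sigma_{i+1}/\sigma_i=e^{-\varepsilon}/n$. The matrix $UW_t$ is the unitary QR factor of $A^t$, so it depends continuously on $A\in\mathcal F$.

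At a settled step, the two inequalities in (11) give
$$|(W_t)_{ik}|\le e^\varepsilon\min\{\sigma_i/\sigma_{\pi(k)},\ \sigma_{\pi(k)}/\sigma_i\}\le1/n\qquad(i\ne\pi(k)).$$
Hence $|(W_t)_{\pi(k),k}|^2\ge3/4$, and $\pi$ is locally constant on the set of inputs for which step $t$ is settled. Projecting column $k$ of $UW_t$ onto the $\pi(k)$th eigenline gives a continuous nonzero vector on that set. Exterior products of these vectors show that the set is trivializing. By Lemma 1, the sets for $N$ prescribed steps cannot cover $\mathcal F$. ∎

## References

[1] M. F. Kaloorazi and J. Chen, "Projection-based QLP algorithm for efficiently computing low-rank approximation of matrices," *IEEE Trans. Signal Process.*, vol. 69, 2021; arXiv:2103.07245.

[2] G. W. Stewart, "The QLP approximation to the singular value decomposition," *SIAM J. Sci. Comput.*, vol. 20, 1999.

[3] M. Gu and S. C. Eisenstat, "Efficient algorithms for computing a strong rank-revealing QR factorization," *SIAM J. Sci. Comput.*, vol. 17, 1996.

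[4] A. Damle, S. Glas, A. Townsend, and A. Yu, "How to reveal the rank of a matrix?" arXiv:2405.04330.

[5] D. A. Huckaby and T. F. Chan, "On the convergence of Stewart's QLP algorithm for approximating the SVD," *Numer. Algorithms*, vol. 32, 2003.

[6] M. Shub and A. T. Vasquez, "Some linearly induced Morse–Smale systems, the QR algorithm and the Toda lattice," *Contemp. Math.*, vol. 64, 1987.

[7] Yu. B. Chernyakov, G. I. Sharygin, and A. S. Sorin, "Bruhat order in full symmetric Toda system," *Comm. Math. Phys.*, vol. 330, 2014.

[8] S. A. Vavasis and Y. Ye, "A primal-dual interior point method whose running time depends only on the constraint matrix," *Math. Program.*, vol. 74, 1996.

[9] S. Smale, "On the topology of algorithms, I," *J. Complexity*, vol. 3, 1987.

[10] A. S. Schwarz, "The genus of a fiber space," *Amer. Math. Soc. Transl.*, vol. 55, 1966.

[11] V. A. Vassiliev, "Braid group cohomologies and algorithm complexity," *Funct. Anal. Appl.*, vol. 22, 1988.

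[12] E. Fadell and S. Husseini, "An ideal-valued cohomological index theory with applications to Borsuk–Ulam and Bourgin–Yang theorems," *Ergodic Theory Dynam. Systems*, vol. 8, 1988.

[13] K. Grove and G. K. Pedersen, "Diagonalizing matrices over C(X)," *J. Funct. Anal.*, vol. 59, 1984.

[14] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Rev.*, vol. 53, 2011.

[15] J. Demmel, I. Dumitriu, and O. Holtz, "Fast linear algebra is stable," *Numer. Math.*, vol. 108, 2007.

[16] G. Ballard, J. Demmel, I. Dumitriu, and A. Rusciano, "A generalized randomized rank-revealing factorization," arXiv:1909.06524.

[17] A. Gopal and P.-G. Martinsson, "The PowerURV algorithm for computing rank-revealing full factorizations," arXiv:1812.06007.

[18] S. Becker, J. Folberth, and L. Grigori, "URV factorization with random orthogonal system mixing," arXiv:1703.02499.

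[19] J. Nelson and H. L. Nguyen, "OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings," in *Proc. FOCS*, 2013.

[20] A. Gabizon and R. Raz, "Deterministic extractors for affine sources over large fields," *Combinatorica*, vol. 28, 2008.

[21] M. A. Forbes, R. Saptharishi, and A. Shpilka, "Hitting sets for multilinear read-once algebraic branching programs, in any order," in *Proc. STOC*, 2014.

[22] M. A. Forbes and V. Guruswami, "Dimension expanders via rank condensers," in *Proc. RANDOM*, 2015.

[23] M. Kassabov, "Symmetric groups and expander graphs," *Invent. Math.*, vol. 170, 2007.

[24] A. W. Harrow, "Quantum expanders from any classical Cayley graph expander," *Quantum Inf. Comput.*, vol. 8, 2008.

[25] D. Kane, R. Meka, and J. Nelson, "Almost optimal explicit Johnson–Lindenstrauss families," in *Proc. RANDOM*, 2011.

[26] A. Wigderson and D. Zuckerman, "Expanders that beat the eigenvalue bound: Explicit construction and applications," *Combinatorica*, vol. 19, 1999.

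[27] A. Hatcher, *Algebraic Topology*. Cambridge Univ. Press, 2002.

[28] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge Univ. Press, 2012.
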